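\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Minimax rates for measuring and detecting the cross-covariance of sparse noisy curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two centred random curves are observed with noise, at $m_1$ and $m_2$ random times, on each of $n$ subjects. Their paths lie in a reproducing kernel Hilbert space of known smoothness $\nu>1/2$, and the product of their norms has a bounded second moment. For this model Mostafaiy, FaridRohani and Chenouri gave the squared error rate $n^{-1}+(\log n/(nm))^{2\nu/(2\nu+1)}$ for the cross-covariance function, and hence for its $L_2$ norm; here $m$ is the harmonic mean of $m_1$ and $m_2$. We determine how far the rate for the norm can be improved. Take a Sobolev space, uniform times, Gaussian errors, bounded variances, and kurtoses bounded by a constant $c\ge6$. Then the minimax mean squared error for the norm, and the smallest squared norm at which dependence can be detected, have the exact order
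\[
n^{-1}+(nm)^{-\frac{4\nu}{4\nu+1}}+(nm_1m_2)^{-\frac{4\nu}{4\nu+1}}(\log n)^{\frac{4\nu-1}{8\nu+2}},
\]
uniformly in $m_1$ and $m_2$. If each path norm has a bounded fourth moment of its own, the last term remains when one of the curves is read only once, and disappears when both are read at least twice. The test that attains the displayed rate needs neither Gaussian errors nor knowledge of the design density, provided this density is bounded away from zero and infinity.
\end{abstract}

\section{Introduction}
Longitudinal studies often follow two quantities over time and record each of them at a few irregular visits. Functional data analysis treats the records as noisy readings of two random curves $X$ and $Y$. The linear relation between the curves is carried by the cross-covariance function $C_{XY}(s,t)=\operatorname{cov}(X(s),Y(t))$. This function is the starting point of functional linear regression (Yao {\it et al.} 2005) and of functional singular component analysis (Yang {\it et al.} 2011).

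We use the sampling model of Mostafaiy, FaridRohani and Chenouri (2017). Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair of centred processes on $[0,1]$. The data are the times $S_{ij},T_{ik}$ and the readings
\begin{equation}\label{model}
U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\quad j\le m_1,\qquad\quad
V_{ik}=Y_i(T_{ik})+\epsilon_{ik},\quad k\le m_2 .
\end{equation}
The times have a common density $\pi$. The two kinds of errors are i.i.d.\ and centred, with variances $\sigma_X^2$ and $\sigma_Y^2$. The pairs of curves, the times and the errors are mutually independent. We write $m=2m_1m_2/(m_1+m_2)$.

Mostafaiy {\it et al.} (2017) place both paths in one reproducing kernel Hilbert space (RKHS) $\cH$ of smoothness $\nu$. Their class bounds only the product moment $E[\|X\|_{\cH}^2\|Y\|_{\cH}^2]$. Building on Cai and Yuan (2010), they give a regularized estimator of $C_{XY}$ with the squared error rate
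\begin{equation}\label{old}
\frac1n+\Big(\frac{\log n}{nm}\Big)^{\frac{2\nu}{2\nu+1}},
\end{equation}
and they transfer this rate to the singular values $\sigma_k$ of $C_{XY}$. In their application to depression scores and CD4+ counts, they judge from the fitted surfaces that the two curves are not noticeably associated. Such a conclusion concerns the single number
\[
\vartheta=\|C_{XY}\|_{L_2}=\Big(\sum_{k}\sigma_k^2\Big)^{1/2},
\]
which is zero exactly when their expansion of the regression coefficient function is zero. The triangle inequality gives the rate \eqref{old} for $\vartheta$. We ask how much better one can do.

Recent work has refined \eqref{old} for estimation of a covariance surface. Gupta and Sriperumbudur (2026) remove the logarithm when the sampling frequency grows fast enough. For bounded frequencies in a Fourier model, Chang and Hu (2026) show that a bound on the expected Sobolev energy of the paths gives a rate without a logarithm, while mixed smoothness of the surface alone does not. Cai {\it et al.} (2026) construct simultaneous bands for covariance surfaces. Tests for the mean of sparse curves are studied by Patilea and Saidi (2026) and by Mostafaiy and Dawood (2026). In the white noise model, detection over balls of tensor product spaces is treated by Ingster and Suslina (2007). The quadratic statistic suited to such balls gives, for bounded $m_1,m_2$ in \eqref{model}, the squared separation $(\sqrt{\log n}/n)^{4\nu/(4\nu+1)}$. We know of no earlier sharp rate for $\vartheta$ under a condition on the paths.

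Put $N=nm_1m_2$, $p=4\nu/(4\nu+1)$, and
\begin{equation}\label{rates}
r_n^\circ=\frac1n+(nm)^{-p},\qquad
r_n=r_n^\circ+N^{-p}(\log n)^{\frac{4\nu-1}{8\nu+2}} .
\end{equation}
Our contributions are listed below. They assume a known $\nu>1/2$ and bounds on variances and kurtoses. The upper and lower bounds match for Sobolev spaces, uniform times, Gaussian errors and a kurtosis bound of at least $6$.
\begin{itemize}
\item[a)] Under the product moment condition, $r_n$ is the minimax mean squared error for $\vartheta$, and also the squared separation rate for testing independence. For $\nu=2$ and bounded frequencies, the rate $(\log n/n)^{4/5}$ thus improves to $n^{-8/9}(\log n)^{7/18}$ and no further.
\item[b)] Suppose that $E\|X\|_\cH^4$ and $E\|Y\|_\cH^4$ are bounded separately. The rate is still $r_n$ when $\min(m_1,m_2)=1$, but it is $r_n^\circ$ when $m_1,m_2\ge2$. So a second reading changes the order of the risk in this class, although it does not in the product class.
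\item[c)] Under the product moment condition, the error of any estimator of $C_{XY}$ can be certified from a second sample down to the squared radius $r_n$, and this floor cannot be lowered.
\item[d)] The logarithm is absent when the two curves have different smoothness.
\end{itemize}

Several of our tools are classical. Thresholded quadratic statistics and sparse priors come from the theory of $\ell_q$ and Besov bodies with $q<2$; see Ingster and Suslina (1998), Lepski and Spokoiny (1999) and Cai and Low (2005). Estimating a norm by a square root, and matching moments in lower bounds, both appear in Lepski {\it et al.} (1999). Ramdas {\it et al.} (2016) use rank-one sign priors for cross-covariance matrices. The passage from loss estimation to confidence balls follows Robins and van der Vaart (2006). What is specific to \eqref{model} is that the marginal covariances can reveal where an association must lie. The estimator in b) exploits this, and the lower bounds must conceal it.

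Section 2 defines the classes and gives two basic lemmas. Section 3 describes the estimators, and Section 4 states the rates. All proofs are in Section 5.

\section{Notation and basic results}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L_2$ norm and inner product on $[0,1]$ or $[0,1]^2$, and we abbreviate $C_{XY}$ to $C$. The design density satisfies $0<\pi_0\le\pi\le\pi_1<\infty$. For the uniform design we take $\pi_0=\pi_1=1$.

\subsection{Two classes of processes}
Let $\cH$ be the RKHS of a Mercer kernel $K(s,t)=\sum_j\rho_j\varphi_j(s)\varphi_j(t)$. We assume that $(\varphi_j)$ is an orthonormal basis of $L_2[0,1]$ and that $\rho_j\asymp j^{-2\nu}$ with $\nu>1/2$. Note that $2/3<p<1$. Consider the following conditions on a centred pair with paths in $\cH$.
\begin{itemize}
\item[(P)] $E[\|X\|_\cH^2\|Y\|_\cH^2]\le M$.
\item[(S)] $E\|X\|_\cH^4\le M$ and $E\|Y\|_\cH^4\le M$.
\item[(K)] $E\xi^4\le c\,(E\xi^2)^2$ whenever $\xi$ is one of $X(t)$, $Y(t)$, $\ip Xf$, $\ip Yf$, with $t\in[0,1]$ and $f\in L_2$.
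\item[(V)] $EX(t)^2\le B$ and $EY(t)^2\le B$ for all $t$.
\end{itemize}
Fix positive $M,c,B$. Let $\cF$ be the set of laws satisfying (P), (K) and (V). Let $\cG$ be the set satisfying (S), (K) and (V), so that $\cG\subset\cF$. The class $\cF$ is that of Mostafaiy {\it et al.} (2017) with the normalization (V) added; Remark \ref{norm} shows that a normalization is needed.

The constants in $\lesssim$ and $\asymp$ may depend on $K,\nu,M,c,B,\sigma_X,\sigma_Y,\pi_0,\pi_1$. They never depend on $n,m_1,m_2$ or on the law of $(X,Y)$. All statements are for $n\ge n_0$, where $n_0$ does not depend on $m_1$ or $m_2$.

For a class $\mathcal P$ and $x>0$, the risk of testing independence is
\[
\cR(\mathcal P,x)=\inf_\psi\Big\{\sup_{F\in\mathcal P:\ X,Y\text{ independent}}P_F(\psi=1)+\sup_{F\in\mathcal P:\ \vartheta^2\ge x}P_F(\psi=0)\Big\}.
\]

\subsection{Dyadic blocks and quadratic statistics}
For $a\ge0$ let $\Pi_a$ be the projection onto $\cE_a=\operatorname{span}\{\varphi_j:2^a\le j<2^{a+1}\}$. The \emph{block} $(a,b)$ is the space $\cE_a\otimes\cE_b$. Its \emph{level} is $l=a+b$, its dimension is $2^l$, and its projection is $P_{ab}=\Pi_a\otimes\Pi_b$. Put $\theta_{ab}=\|P_{ab}C\|$.

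\begin{lemma}\label{blocks}
There is a constant $A_0$ such that, for all laws in $\cF$ and all $l\ge0$,
\begin{equation}\label{l1}
\sum_{a+b=l}\theta_{ab}\le A_0\,2^{-\nu l}.
\end{equation}
\end{lemma}
A bound on the norm of $C$ in $\cH\otimes\cH$ would control only the $\ell_2$ norm of these $l+1$ numbers. Lemma \ref{blocks} controls their $\ell_1$ norm.

For $f\in L_2([0,1]^2)$ define
\[
Z_i(f)=\frac1{m_1m_2}\sum_{j=1}^{m_1}\sum_{k=1}^{m_2}U_{ij}V_{ik}f(S_{ij},T_{ik}).
\]
Then $EZ_i(f)=\ip Gf$, where $G(s,t)=C(s,t)\pi(s)\pi(t)$. Split the subjects into two halves of size $n'=\lfloor n/2\rfloor$. Let $P$ be an orthogonal projection of finite rank, and let $(f_h)$ be an orthonormal basis of its range. We write $Q_1(P)$ and $Q_2(P)$ for the statistic
\[
\frac1{n'(n'-1)}\sum_{i\ne i'}\sum_hZ_i(f_h)Z_{i'}(f_h)
\]
computed from the first and from the second half. Both have mean $\|PG\|^2$.

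\begin{lemma}\label{var}
Assume (K) and (V). Suppose that the range of $P$ lies in the tensor product of two spaces of dimensions $d_1$ and $d_2$. Then $Q_1(P)$ and $Q_2(P)$ have variance at most a constant times
\[
\frac{\|PG\|^2}{n}+\frac1{n^2}+\frac{d_1}{(nm_1)^2}+\frac{d_2}{(nm_2)^2}+\frac{\rank P}{N^2}.
\]
\end{lemma}

\section{Estimation procedures}
Both estimators choose a projection $\widehat P$ from the first half of the sample and return
\begin{equation}\label{est}
\widehat\vartheta=\{\max(Q_2(\widehat P),0)\}^{1/2}.
\end{equation}
Let $r$ be the target rate, either $r_n$ or $r_n^\circ$, and put $J=r^{-1/(2\nu)}$. A block is \emph{admissible} if $2^{a+b}\le J$. The range of $\widehat P$ always lies in the sum of the admissible blocks. The tuning uses only $\nu,n,m_1$ and $m_2$.

\subsection{Selecting blocks}
For the class $\cF$ take $r=r_n$, and set
\[
J_0=\frac{r^2N^2}{\log n},\qquad w_l=\frac{2^l}{J_0},\qquad t_l=\frac{2^{l/2}}{N}\,w_l^{\nu}.
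\]
An admissible block is \emph{compulsory} if $2^{a+b}\le J_0$, or $2^a<m_1^2$, or $2^b<m_2^2$. The other admissible blocks are \emph{optional}. An optional block is \emph{selected} if $Q_1(P_{ab})>t_{a+b}$. Let $\widehat P$ be the sum of the $P_{ab}$ over the compulsory and the selected blocks. We denote the resulting estimator \eqref{est} by $\widehat\vartheta_\cF$.

\subsection{Principal components within blocks}
For the class $\cG$ with $m_1,m_2\ge2$ take $r=r_n^\circ$. For an admissible block of level $l$, put
\[
k=\min(a,b,|a-b|),\qquad z_l=J2^{-l}\ge1 .
\]
The block is kept \emph{whole} if $2^{\min(a,b)}<m_1+m_2$ or $2^k\le z_l^{16\nu}$. The other admissible blocks are \emph{reduced}; they have $a\ne b$.

Consider a reduced block with $a<b$. Define a symmetric operator $\widehat\Sigma_a$ on $\cE_a$ by
\[
\ip f{\widehat\Sigma_ag}=\frac1{n'm_1(m_1-1)}\sum_{i=1}^{n'}\sum_{j\ne j'}U_{ij}U_{ij'}f(S_{ij})g(S_{ij'}).
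\]
Let $\widehat\Pi_{ab}$ project onto its eigenvectors whose eigenvalues exceed $\tau=2^{-2\nu a-k/2}$ in absolute value. We replace $P_{ab}$ by $\widehat\Pi_{ab}\otimes\Pi_b$. If $a>b$, we do the same with the roles of $X$ and $Y$ exchanged. Let $\widehat P$ be the sum of the whole and the reduced projections. We denote the resulting estimator by $\widehat\vartheta_\cG$.

\section{Rates of convergence}
The two upper bounds hold for every kernel as in Section 2.1 and for all errors of finite variance.

\begin{theorem}\label{upF}
For all $m_1,m_2\ge1$ and every design density with $\pi_0\le\pi\le\pi_1$,
\[
\sup_{F\in\cF}E_F\operatorname{dist}^2\big(\widehat\vartheta_\cF,\ [\pi_0^2\vartheta,\ \pi_1^2\vartheta]\big)\lesssim r_n .
\]
In particular, $\sup_{F\in\cF}E_F(\widehat\vartheta_\cF-\vartheta)^2\lesssim r_n$ for the uniform design.
\end{theorem}
Consider the test that rejects $C=0$ when $\widehat\vartheta_\cF>\pi_0^2\sqrt x/2$. By Markov's inequality, its two error probabilities against the alternative $\vartheta^2\ge x$ are $\lesssim r_n/x$. The test uses $\pi$ only through $\pi_0$.

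\begin{theorem}\label{upG}
If the design is uniform and $m_1,m_2\ge2$, then $\sup_{F\in\cG}E_F(\widehat\vartheta_\cG-\vartheta)^2\lesssim r_n^\circ$.
\end{theorem}

For the lower bounds we impose the following condition.
\begin{itemize}
\item[(L)] The design is uniform, the errors are Gaussian with $\sigma_X,\sigma_Y>0$, and $c\ge6$. The periodic Sobolev space of order $\nu$ is continuously included in $\cH$.
\end{itemize}
The inclusion holds for the periodic space itself and for the Sobolev space $\mathcal W_2^\nu[0,1]$.

\begin{theorem}\label{low}
Assume (L) and let $0<\gamma<1$. There is $d>0$ such that, for large $n$ and all $m_1,m_2\ge1$,
\begin{itemize}
\item[(i)] $\cR(\cG,d\,r_n^\circ)\ge1-\gamma$;
\item[(ii)] $\cR(\cG,d\,r_n)\ge1-\gamma$ if $\min(m_1,m_2)=1$;
\item[(iii)] $\cR(\cF,d\,r_n)\ge1-\gamma$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{exact}
Assume (L), and let $\mathcal P$ be $\cF$ or $\cG$. The minimax risk $\inf_{\widetilde\vartheta}\sup_{F\in\mathcal P}E_F(\widetilde\vartheta-\vartheta)^2$ and the squared separation $\inf\{x:\cR(\mathcal P,x)\le1/2\}$ both have the following exact order.
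\begin{center}
\begin{tabular}{l|cc}
 & $\min(m_1,m_2)=1$ & $\min(m_1,m_2)\ge2$\\ \hline
product moment, $\mathcal P=\cF$ & $r_n$ & $r_n$\\
separate moments, $\mathcal P=\cG$ & $r_n$ & $r_n^\circ$
\end{tabular}
\end{center}
\end{corollary}
We have $r_n/r_n^\circ\to\infty$ exactly when $m_1+m_2=o((\log n)^{1/2-1/(8\nu)})$, which covers every design with bounded frequencies. Both rates are of order $1/n$ exactly when $m\gtrsim n^{1/(4\nu)}$. For \eqref{old} the corresponding requirement is $m\gtrsim n^{1/(2\nu)}\log n$.

The next result applies, for example, to the regularized estimator of Mostafaiy {\it et al.} (2017).

\begin{corollary}\label{ball}
Let the design be uniform, let the constants of the model be known, and fix $0<\gamma<1/2$. Let $\widetilde C$ be any $L_2$-valued estimator computed from an independent sample. There is a data-driven radius $\widehat R$ such that, for all $F\in\cF$,
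\[
P_F(\|\widetilde C-C\|\le\widehat R)\ge1-\gamma,\qquad E_F\widehat R^2\lesssim E_F\|\widetilde C-C\|^2+r_n/\gamma .
\]
Conversely, assume (L). Every confidence set for $C$ that is based on $n$ subjects and has coverage at least $1-\gamma$ over $\cF$ has expected squared diameter at least $d_\gamma r_n$ at some independent pair in $\cF$, where $d_\gamma>0$ is a constant.
\end{corollary}

For curves of different smoothness, Remark 6 of Mostafaiy {\it et al.} (2017) uses the smaller exponent. For $\vartheta$, each exponent goes with its own sampling frequency and there is no logarithm.

\begin{theorem}\label{unequal}
Let the paths of $X$ and $Y$ lie in spaces $\cH_1$ and $\cH_2$ as in Section 2.1, with exponents $\nu_1\ne\nu_2$, and use the respective norms in (P). Assume (L) for both spaces. Then, over $\cF$, both quantities in Corollary \ref{exact} have the order
\[
n^{-1}+(nm_1)^{-\frac{4\nu_1}{4\nu_1+1}}+(nm_2)^{-\frac{4\nu_2}{4\nu_2+1}} .
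\]
\end{theorem}

\begin{remark}\label{norm}\normalfont
Let the errors be Gaussian with positive variances, let $\xi$ be a fair sign, and let $\kappa>0$ be small. Take $X=t\xi\varphi_1$, and either $Y=\kappa t^{-1}\xi\varphi_1$ or $Y=0$. Both pairs satisfy (P) and (K) with $c=1$, and $\vartheta$ equals $\kappa$ or $0$. For fixed $n,m_1,m_2$, the total variation distance between the two laws of the data tends to zero as $t\to\infty$. So without a normalization such as (V), neither $\vartheta$ nor $C$ has a uniformly consistent estimator.

Now take $Y=\pm\kappa X$ and let $t\to0$. The laws of the data again merge, while the coefficient functions remain $\pm\kappa\varphi_1\otimes\varphi_1$. This is why we measure association through $C$ and not through the $L_2$ norm of the coefficient function.
\end{remark}

\begin{remark}\normalfont
The following picture guides the proofs. Each level near the cutoff contains about $\log n$ blocks of equal dimension. Rank-one signals, each just too weak to be seen alone, can occupy about $\sqrt{\log n}$ random blocks without being detected. By \eqref{l1} they share one budget, and this fixes the power of the logarithm.

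Under (S), the lower-frequency factor of such a signal usually has enough variance to be found from two readings of its own curve. One reading shows only a variance function, which can be made constant. Under (P), the predictor may be much larger on subjects whose response vanishes. We use those subjects to remove the signal directions from the first thirteen moments of $X$.
\end{remark}

\section{Proofs}
\subsection{Proof of Lemma \ref{blocks}}
Since $P_{ab}C=E[\Pi_aX\otimes\Pi_bY]$, we have $\theta_{ab}\le E[\|\Pi_aX\|\|\Pi_bY\|]$. Also $\sum_a2^{2\nu a}\|\Pi_af\|^2\asymp\|f\|_\cH^2$. By the Cauchy--Schwarz inequality,
\[
2^{\nu l}\sum_{a+b=l}\theta_{ab}\le E\sum_{a+b=l}2^{\nu a}\|\Pi_aX\|\,2^{\nu b}\|\Pi_bY\|\lesssim E[\|X\|_\cH\|Y\|_\cH]\le\sqrt M.\qquad\blacksquare
\]

\subsection{Proof of Lemma \ref{var}}
Put $X_2(s)=X(s)^2+\sigma_X^2$ and $Y_2(t)=Y(t)^2+\sigma_Y^2$. Expand $Z_1(f)^2$ and group the terms by which indices coincide. Each group has a nonnegative mean, so
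\begin{align*}
EZ_1(f)^2\le{}&E\ip{\pi X\otimes\pi Y}{f}^2+\frac{\pi_1}{m_1}\int E\big[X_2(s)\ip{\pi Y}{f(s,\cdot)}^2\big]ds\\
&+\frac{\pi_1}{m_2}\int E\big[Y_2(t)\ip{\pi X}{f(\cdot,t)}^2\big]dt+\frac{\pi_1^2}{m_1m_2}\iint E[X_2(s)Y_2(t)]f(s,t)^2\,ds\,dt .
\end{align*}
Let $\Gamma,\Gamma_X,\Gamma_Y$ be the second-moment operators of $\pi X\otimes\pi Y$, $\pi X$ and $\pi Y$. Their traces are $\lesssim1$ by (K) and (V). The same conditions and the Cauchy--Schwarz inequality give $EZ_1(f)^2\lesssim\ip f{\mathcal Wf}$, where
\[
\mathcal W=\Gamma+m_1^{-1}\,\mathrm{Id}\otimes\Gamma_Y+m_2^{-1}\,\Gamma_X\otimes\mathrm{Id}+(m_1m_2)^{-1}\,\mathrm{Id}.
\]
So the covariance matrix $\mathcal V$ of $(Z_1(f_h))_h$ is at most a constant times $P\mathcal WP$ in the positive semidefinite order. The operator and Hilbert--Schmidt norms are monotone for this order. Hence
\[
\|\mathcal V\|_{op}\lesssim1,\qquad\|\mathcal V\|_{HS}^2\lesssim1+\frac{d_1}{m_1^2}+\frac{d_2}{m_2^2}+\frac{\rank P}{(m_1m_2)^2}.
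\]
By Hoeffding's decomposition, the variance is $4\ip{PG}{\mathcal VPG}/n'+2\|\mathcal V\|_{HS}^2/\{n'(n'-1)\}$. $\blacksquare$

\subsection{A bound common to both estimators}
Since $r\ge1/n$, we have $J\le n$. Thus an admissible level contains $\lesssim\log n$ blocks. Since $r^2/J=r^{2/p}\ge(nm)^{-2}$, we also have
\begin{equation}\label{budget}
\frac{J}{(nm)^2}\le r^2,\qquad\text{that is,}\qquad J(m_1+m_2)^2\le4r^2N^2 .
\end{equation}
By \eqref{l1}, the blocks that are not admissible satisfy
\begin{equation}\label{tail}
\sum_{2^{a+b}>J}\theta_{ab}^2\lesssim J^{-2\nu}=r .
\end{equation}

\begin{lemma}\label{two}
Let $q=\|\widehat PG\|$. Suppose that $\rank\widehat P\le\Delta+2rN^2q^2$, where $\Delta\ge0$ is a function of the first half of the sample with $E\Delta\lesssim r^2N^2$. Then $E(\widehat\vartheta-q)^2\lesssim r$.
\end{lemma}
\emph{Proof.} For a real number $Q$ with positive part $Q_+$, we have
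\[
(\sqrt{Q_+}-q)^2\le\min\{|Q-q^2|,\ (Q-q^2)^2/q^2\}.
\]
Use the first bound if $q^2\le x$ and the second otherwise. For fixed $q\ge0$ and $x>0$ this gives
\begin{equation}\label{root}
E(Q-q^2)^2\lesssim xq^2+x^2\quad\Longrightarrow\quad E(\sqrt{Q_+}-q)^2\lesssim x .
\end{equation}
Now condition on the first half. Apply Lemma \ref{var} with $d_1,d_2\le2J$, and use $m\le2\min(m_1,m_2)$ and \eqref{budget}. This shows that $Q_2(\widehat P)$ satisfies the hypothesis of \eqref{root} with $x=r+\sqrt\Delta/N$. Finally, $Ex\lesssim r$. $\blacksquare$

\subsection{Proof of Theorem \ref{upF}}
Put $g_{ab}=\|P_{ab}G\|$. If $m_1+m_2\ge2\sqrt{\log n}$, then $J_0\ge J$ by \eqref{budget}, and no block is optional. Otherwise $r\ge(n\sqrt{\log n})^{-p}$, so $nr\ge(\log n)^{3/2}$ for large $n$. An optional block has $w_l>1$, and so $t_l\ge\sqrt{J_0}/N=r/\sqrt{\log n}$. It also has $2^a\ge m_1^2$ and $2^b\ge m_2^2$. With Lemma \ref{var}, we obtain for every optional block
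\begin{equation}\label{opt}
nt_l\ge\log n,\qquad\Var Q_1(P_{ab})\lesssim\frac{g_{ab}^2}{n}+\frac{2^l}{N^2}=\frac{g_{ab}^2}{n}+t_l^2w_l^{-2\nu}.
\end{equation}

\emph{The rank.} By \eqref{budget}, the compulsory blocks have total dimension
\[
\lesssim J_0\log n+J(m_1^2+m_2^2)\lesssim r^2N^2 .
\]
An optional block with $g_{ab}^2\ge t_l/2$ satisfies
\[
\frac{2^l}{N^2}=t_l\,\frac{\sqrt{J_0}}N\,w_l^{1/2-\nu}\le t_l\,r\le2r\,g_{ab}^2 .
\]
So the selected blocks of this kind have total dimension at most $2rN^2q^2$.

By \eqref{opt} and Chebyshev's inequality, an optional block with $g_{ab}^2<t_l/2$ is selected with probability $\lesssim1/\log n+w_l^{-2\nu}$. Since $2\nu>1$, the expected total dimension of the selected blocks of this kind is
\[
\lesssim J+J_0\log n\sum_{l:\,w_l>1}w_l^{1-2\nu}\lesssim r^2N^2 .
\]
Lemma \ref{two} now gives $E(\widehat\vartheta_\cF-q)^2\lesssim r$.

\emph{The discarded signal.} Using $\nu>1/2$ again,
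\begin{equation}\label{key}
\sum_{l:\,w_l>1}2^{-\nu l}\sqrt{t_l}=\frac{J_0^{1/4-\nu}}{\sqrt N}\sum_{l:\,w_l>1}w_l^{1/4-\nu/2}\lesssim r\cdot\frac{(\log n)^{\nu-1/4}}{r^{2\nu+1/2}N^{2\nu}}\le r .
\end{equation}
The last inequality says precisely that $r$ is at least the logarithmic term in \eqref{rates}.

Call an optional block \emph{large} if $\theta_{ab}^2>t_l$. Let $P^*$ be the projection onto the compulsory and the large blocks. We have $\min(\theta_{ab}^2,t_l)\le\theta_{ab}\sqrt{t_l}$. Therefore \eqref{l1}, \eqref{tail} and \eqref{key} give
\begin{equation}\label{oracle}
\|C-P^*C\|^2\lesssim r,\qquad\sum_{(a,b)\text{ large}}t_{a+b}\lesssim r .
\end{equation}
Every optional block satisfies $g_{ab}^2\,P(\text{it is not selected})\lesssim t_l$. This is clear if $g_{ab}^2\le2t_l$. Otherwise \eqref{opt} and Chebyshev's inequality bound the left side by a constant times $1/n+t_l^2/g_{ab}^2\lesssim t_l$. Summing over the large blocks, we get
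\begin{equation}\label{miss}
E\|P^*G-\widehat PP^*G\|^2\lesssim r .
\end{equation}

\emph{Conclusion.} Clearly $q\le\|G\|\le\pi_1^2\vartheta$. For the other direction we may assume $\vartheta>0$. Then
\[
\vartheta\|P^*G\|\ge\ip GC-\ip G{C-P^*C}\ge\pi_0^2\vartheta^2-\pi_1^2\vartheta\,\|C-P^*C\| .
\]
The projections $\widehat P$ and $P^*$ commute, so
\[
q\ge\|\widehat PP^*G\|\ge\pi_0^2\vartheta-\pi_1^2\|C-P^*C\|-\|P^*G-\widehat PP^*G\| .
\]
By \eqref{oracle} and \eqref{miss}, the mean squared distance from $q$ to $[\pi_0^2\vartheta,\pi_1^2\vartheta]$ is $\lesssim r$. $\blacksquare$

\subsection{Proof of Theorem \ref{upG}}
Here $G=C$, so $0\le\vartheta-q\le\|C-\widehat PC\|$. By Lemma \ref{two} it suffices to prove
\begin{equation}\label{goal}
E\rank\widehat P\lesssim r^2N^2,\qquad E\|C-\widehat PC\|^2\lesssim r .
\end{equation}
On a given level, each value of $k$ occurs for at most four blocks. By \eqref{budget}, the whole blocks therefore have total dimension
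\[
\lesssim J(m_1+m_2)+J\sum_{l:\,z_l\ge1}\frac{1+\log z_l}{z_l}\lesssim r^2N^2 .
\]
Now fix a reduced block with $a<b$; the case $a>b$ is symmetric. Let $\Sigma=E\widehat\Sigma_a$, the covariance operator of $\Pi_aX$, and put $D=\widehat\Sigma_a-\Sigma$. By (S),
\begin{equation}\label{traces}
\tr\Sigma\lesssim2^{-2\nu a},\qquad E\|\Pi_bY\|^2\lesssim2^{-2\nu b}.
\end{equation}

\emph{The error in a fixed direction.} Take unit vectors $f,g\in\cE_a$. For one subject write $F_j=U_jf(S_j)$ and $G_j=U_jg(S_j)$. Given $X$, the pairs $(F_j,G_j)$ are i.i.d.\ with means $\ip Xf$ and $\ip Xg$. Let $F_j^\circ$ and $G_j^\circ$ be their conditionally centred versions. The average of $F_jG_{j'}$ over $j\ne j'$ equals
\[
\frac{\ip Xf}{m_1}\sum_jG_j+\frac{\ip Xg}{m_1}\sum_jF_j^\circ+\frac1{m_1(m_1-1)}\sum_{j\ne j'}F_j^\circ G_{j'}^\circ .
\]
Its conditional second moment is $\lesssim\{\ip Xf^2+E[F_1^2|X]/m_1\}\,E[G_1^2|X]$.

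The variables $E[F_1^2|X]=\int(X^2+\sigma_X^2)f^2$ and $E[G_1^2|X]$ have bounded second moments, by Jensen's inequality, (K) and (V). The Cauchy--Schwarz inequality and (K) then give
\[
E\ip f{Dg}^2\lesssim n^{-1}\{\ip f{\Sigma f}+1/m_1\}.
\]
Sum this over an orthonormal basis of vectors $f$. Since $2^a\ge m_1$ and $1/(nm)\le r^{1/p}=J^{-2\nu-1/2}\le 2^{-(a+b)(2\nu+1/2)}$, we find
\begin{equation}\label{Dg}
E\|Dg\|^2\lesssim\frac{2^a}{nm}\le2^{-4\nu a-(b-a)(2\nu+1/2)}\le\tau^22^{-k/2}.
\end{equation}

\emph{The rank.} A retained unit eigenvector $e$ has $\ip e{\Sigma e}>\tau/2$ or $\|De\|>\tau/2$. Hence
\[
\rank\widehat\Pi_{ab}\le2\tr\Sigma/\tau+4\|D\|_{HS}^2/\tau^2 .
\]
By \eqref{traces}, \eqref{Dg} and $k\le a$, its mean is $\lesssim2^{k/2}+2^{a-k/2}\lesssim2^{a-k/2}$. So the block adds $\lesssim2^{l-k/2}$ to $E\rank\widehat P$. The sum over all reduced blocks is $\lesssim J$, which proves the first part of \eqref{goal}.

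\emph{The discarded signal.} For $\varphi_j\in\cE_b$ put
\[
c_j=E[\ip Y{\varphi_j}\Pi_aX],\qquad\phi_j=(\Sigma+\tau)^{-1}c_j .
\]
These vectors are not random, and $P_{ab}C=\sum_jc_j\otimes\varphi_j$. By the Cauchy--Schwarz inequality,
\[
\ip{\phi_j}{\Sigma\phi_j}+\tau\|\phi_j\|^2=\ip{\phi_j}{c_j}\le\{\ip{\phi_j}{\Sigma\phi_j}\,E\ip Y{\varphi_j}^2\}^{1/2}.
\]
It follows that $4\tau\|\phi_j\|^2\le E\ip Y{\varphi_j}^2$. Since $c_j=(\widehat\Sigma_a+\tau)\phi_j-D\phi_j$, the definition of $\widehat\Pi_{ab}$ gives
\[
\|c_j-\widehat\Pi_{ab}c_j\|\le2\tau\|\phi_j\|+\|D\phi_j\| .
\]
By \eqref{Dg}, the mean square of the right side is $\lesssim\tau E\ip Y{\varphi_j}^2$. Sum over $j$ and use \eqref{traces}. The expected squared norm lost in this block is
\[
\lesssim\tau2^{-2\nu b}=r\,z_l^{2\nu}\,2^{-k/2}\le r\,z_l^{-2\nu}\,2^{-k/4},
\]
because $2^k>z_l^{16\nu}$. The sum over all reduced blocks is $\lesssim r$. Together with \eqref{tail}, this proves the second part of \eqref{goal}. $\blacksquare$

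\subsection{A second-moment bound for the lower bounds}
Let $\|\cdot\|_\nu$ be the periodic Sobolev norm, so that $\|f\|_\cH\lesssim\|f\|_\nu$ under (L). We use periodized Daubechies wavelets $e_{a,j}$, $a\ge0$, $1\le j\le2^a$, of sufficiently high regularity. They are orthonormal, and
\begin{equation}\label{wave}
\sup_t\sum_j|e_{a,j}(t)|\lesssim2^{a/2},\qquad\Big\|\sum_{a,j}c_{a,j}e_{a,j}\Big\|_\nu^2\lesssim\sum_{a,j}2^{2\nu a}c_{a,j}^2 ;
\end{equation}
see Gin\'e and Nickl (2016, Section 4.3). We also use the standard inequality $\|fg\|_\nu\lesssim\|f\|_\nu\|g\|_\nu$, valid for $\nu>1/2$.

A \emph{sign function of level $a$} is $u=2^{-a/2}\sum_j\pm e_{a,j}$, with independent fair signs. It has $\|u\|=1$ and $\|u\|_\infty\lesssim1$. For two independent copies, $H=2^{a/2}\ip u{u'}$ is a normalized sum of independent signs. Therefore
\begin{equation}\label{subg}
Ee^{tH}\le e^{t^2/2}\quad(t\in\mathbb R),\qquad Ee^{tH^2}\le(1-2t)^{-1/2}\quad(0\le t<1/2).
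\end{equation}

The next lemma concerns the following priors. The null law $F_0$ has $Y=0$, and $E_0$ denotes expectation under it. An integer $l$ and amplitudes $y_a>0$ are fixed. A random parameter $\omega$, with finitely many values, specifies a set $I\subset\{0,\dots,l\}$ and the joint law of $X$ and some scores $(\zeta_a)_{a\in I}$. Independently of $\omega$, we draw independent sign functions $v_a$ of levels $l-a$. The response is
\[
Y=\sum_{a\in I}y_a\zeta_av_a .
\]
The parameters $\omega$ and $(v_a)$ are common to all subjects, while $(X,\zeta)$ is drawn afresh for each.

Let $W=(S_j,U_j)_{j\le m_1}$ be the predictor data of one subject. Let $g_\omega$ be the density of $W$ under $\omega$ with respect to its law under $F_0$. Put
\[
h_{\omega,a}=g_\omega\,E_\omega[\zeta_a|W],\qquad\bar y=\max_\omega\sum_{a\in I}y_a .
\]
Finally, $\chi^2$ is the chi-square divergence of the mixture law of the whole sample from its null law. Every test has total error at least $1-\sqrt{\chi^2}/2$ between these two laws.

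\begin{lemma}\label{chi}
Assume (L) and $nm_2^2\bar y^4\to0$. Assume also one of the following:
\begin{itemize}
\item[(A)] $|\zeta_a|\le1$, and $\max_\omega E_0(g_\omega-1)^2=o(1/n)$;
\item[(B)] each $\zeta_a$ is standard normal, and $g_\omega=1$.
\end{itemize}
Let $(\omega',I')$ be an independent copy of $(\omega,I)$. Then
\[
1+\chi^2\le(1+o(1))\,E\exp\Big(\frac12\sum_{a\in I\cap I'}\lambda_a^2\Big),\qquad
\lambda_a=\frac{nm_2y_a^2}{\sigma_Y^2\,2^{(l-a)/2}}\,E_0[h_{\omega,a}h_{\omega',a}].
\]
\end{lemma}
\emph{Proof.} The likelihood ratio $\mathcal L$ of one subject is $g_\omega(W)$ times the average of
\[
\prod_{k\le m_2}\exp\big[\{V_kY(T_k)-Y(T_k)^2/2\}/\sigma_Y^2\big]
\]
over the law of $\zeta$ given $W$. Under $F_0$ the $V_k$ are pure Gaussian noise. Integrating them out gives, for two values of the parameters,
\[
E_0[\mathcal L\mathcal L']=E_0[g_\omega g_{\omega'}e^R],\qquad R=\sigma_Y^{-2}\sum_kY(T_k)Y'(T_k).
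\]
Here $\zeta$ and $\zeta'$ are drawn independently from their conditional laws given $W$, and the $T_k$ are independent of $(W,\zeta,\zeta')$.

We use $e^R\le1+R+R^2e^{|R|}$. The constant term is $1+E_0[(g_\omega-1)(g_{\omega'}-1)]=1+o(1/n)$. Different levels are orthogonal, so the linear term is
\[
\frac1n\sum_{a\in I\cap I'}\lambda_a\,2^{(l-a)/2}\ip{v_a}{v_a'} .
\]
For the remainder put $\Xi=\sum_{a\in I}y_a|\zeta_a|/\bar y$, so that $|R|\lesssim m_2\bar y^2(\Xi^2+\Xi'^2)$. In case (A) we have $\Xi\le1$. In case (B) the marginal law of $\zeta$ is its law under $\omega$, and Jensen's inequality gives $Ee^{\Xi^2/4}\le\sqrt2$. Since $m_2\bar y^2\to0$, the remainder is $\lesssim m_2^2\bar y^4=o(1/n)$ in both cases.

Now $1+\chi^2$ is the prior mean of $(E_0[\mathcal L\mathcal L'])^n$, and $x^n\le e^{n(x-1)}$ for $x\ge0$. Averaging over the $v_a$ and $v_a'$ by \eqref{subg} completes the proof. $\blacksquare$

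\subsection{Proof of Theorem \ref{low}}
It suffices to treat each term of the rate in the range where it is the largest. Alternatives in $\cG$ also serve for $\cF$. We first fix a small constant $x_*>0$, according to $M$ and $B$, and then a small $\kappa>0$. The constants in $\lesssim$ and $\asymp$ depend on neither. In each step, $\limsup_n\chi^2$ tends to zero as $\kappa\to0$, uniformly in $m_1,m_2$. This proves the theorem.

\medskip\noindent\emph{Step 1: the term $1/n$.}
Let $X=x_*\xi$ and $Y=x_*\xi'$ be constant curves, with fair signs $\xi,\xi'$. The signs are independent under the null, and $E\xi\xi'=\kappa/\sqrt n$ under the alternative. Both laws are in $\cG$, and the alternative has $\vartheta^2=x_*^4\kappa^2/n$. Even if the signs are observed, $1+\chi^2=(1+\kappa^2/n)^n\le e^{\kappa^2}$.

\medskip\noindent\emph{Step 2: the term $(nm)^{-p}$.}
By symmetry and $m\asymp\min(m_1,m_2)$, it suffices to obtain $(nm_2)^{-p}$ when this is at least $1/n$. Let $l$ be the least integer with $2^{l(2\nu+1/2)}\ge nm_2$. Take $I=\{0\}$, a fair sign $\zeta_0$, $X=x_*\zeta_0$ and $y_0=\kappa2^{-\nu l}$. The null law has the same $X$.

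These laws are in $\cG$ by \eqref{wave}, and $\vartheta^2=x_*^2y_0^2\asymp x_*^2\kappa^2(nm_2)^{-p}$. Also
\[
nm_2^2y_0^4\le2^l/n\lesssim n^{1/(2\nu)-1}\to0 .
\]
Here $g_\omega=1$ and $|h_{\omega,0}|\le1$. So Lemma \ref{chi}(A) applies with $|\lambda_0|\le\kappa^2/\sigma_Y^2$. Steps 1 and 2 prove (i).

\medskip\noindent\emph{Step 3: the prior for the logarithmic term.}
If this term is the largest, then $m_1+m_2\le2\sqrt{\log n}$, and so $N=n^{1+o(1)}$. Fix $\delta>0$ such that
\begin{equation}\label{delta}
13\delta<\tfrac1{24},\qquad(2\nu+\tfrac12)\delta<\tfrac1{12},\qquad4\nu\delta<2p-\tfrac43 .
\end{equation}
This is possible because $p>2/3$. Put $L=\lfloor\sqrt{\delta\log_2n}\rfloor$. Let $l$ be the least integer with $2^{l(2\nu+1/2)}\ge N/L^2$, and put $\theta=\kappa2^{-\nu l}/L$. Then $l>L^2$ for large $n$, and
\begin{equation}\label{theta}
N\theta^2\le\kappa^22^{l/2},\qquad\theta=n^{-p/2+o(1)},\qquad
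L\theta^2\asymp\kappa^2N^{-p}L^{2p-1}\asymp\kappa^2N^{-p}(\log n)^{\frac{4\nu-1}{8\nu+2}} .
\end{equation}
Divide $\{1,\dots,L^2\}$ into $L$ groups of size $L$. Form $I$ by choosing one element from each group, uniformly and independently. Independently of $I$, draw independent sign functions $u_a$ of levels $a=1,\dots,L^2$. Note that $2^a\le n^\delta$. The parameter is $\omega=(I,(u_a))$. In Steps 4 and 5 we construct pairs with
\begin{equation}\label{cross}
C=\theta\sum_{a\in I}u_a\otimes v_a,\qquad\text{so that}\qquad\vartheta^2=L\theta^2 .
\end{equation}
For these pairs we verify the hypotheses of Lemma \ref{chi} and the bound
\begin{equation}\label{overlap}
y_a^2\,|E_0[h_{\omega,a}h_{\omega',a}]|\lesssim m_1\theta^2\{|\ip{u_a}{u_a'}|+2^{-a/2}\},\qquad a\in I\cap I' .
\end{equation}

This is enough. Indeed, put $H_a=2^{a/2}\ip{u_a}{u_a'}$. By \eqref{theta} and \eqref{overlap}, $\lambda_a^2/2\le A\kappa^4(1+H_a^2)$ for a constant $A$. By \eqref{subg},
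\[
Ee^{A\kappa^4(1+H_a^2)}\le e^{A\kappa^4}(1-2A\kappa^4)^{-1/2}=:1+\eta_\kappa ,
\]
and $\eta_\kappa\to0$ as $\kappa\to0$. The $H_a$ are independent of each other and of $(I,I')$. Moreover, $|I\cap I'|$ is binomial with parameters $L$ and $1/L$. Lemma \ref{chi} then gives
\[
1+\chi^2\le(1+o(1))(1+\eta_\kappa/L)^L\le(1+o(1))\,e^{\eta_\kappa}.
\]

\medskip\noindent\emph{Step 4: one reading, class $\cG$.}
By symmetry assume $m_1=1$. Put $x_a=\sqrt{\kappa/L}\,2^{-\nu a}$ and $y_a=\sqrt{\kappa/L}\,2^{-\nu(l-a)}$, so that $x_ay_a=\theta$. With independent standard normal $\zeta_*$ and $\zeta_a$, let
\[
X=\sum_{a\in I}x_a\zeta_au_a+\zeta_*\Big(x_*^2-\sum_{a\in I}x_a^2u_a^2\Big)^{1/2}.
\]
Under $F_0$, take $X=x_*\zeta_*$.

By \eqref{wave} and the product inequality, $\|\sum_{a\in I}x_a^2u_a^2\|_\nu\lesssim\kappa$. If $\kappa$ is small relative to $x_*^2$, the binomial series of the square root converges in $\|\cdot\|_\nu$, and its sum has norm $\lesssim x_*$. Thus $E\|X\|_\cH^2\lesssim\kappa+x_*^2$ and $E\|Y\|_\cH^2\lesssim\kappa$. The pair is jointly Gaussian, so the fourth moments in (S) and (K) are at most three times the squared second moments. It therefore belongs to $\cG$, and it satisfies \eqref{cross}. By \eqref{delta},
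\[
nm_2^2\bar y^4\le n^{1-2p+4\nu\delta+o(1)}\to0 .
\]
The variance of $X(t)$ is $x_*^2$ for every $t$. So $U_1$ is $N(0,x_*^2+\sigma_X^2)$ and independent of $S_1$, and $g_\omega=1$. Gaussian regression gives $h_{\omega,a}=x_au_a(S_1)U_1/(x_*^2+\sigma_X^2)$. Hence
\[
E_0[h_{\omega,a}h_{\omega',a}]=\frac{x_a^2\ip{u_a}{u_a'}}{x_*^2+\sigma_X^2}.
\]
So (B) and \eqref{overlap} hold, which proves (ii).

\medskip\noindent\emph{Step 5: any number of readings, class $\cF$.}
Put $\alpha=n^{-1/12}$, $x_a=\alpha2^{-\nu a}$ and $y_a=2\theta/x_a$. With independent fair signs $\xi_a$, let $X_\xi=\sum_{a\in I}x_a\xi_au_a$.

Identify a combination of the wavelets of levels $1,\dots,L^2$ with its coefficient vector, which has at most $2n^\delta$ entries. Let $\mu$ be the uniform law on the cube where every coefficient lies in $[-\sqrt\alpha,\sqrt\alpha]$. Let $(p_\iota)$ be the products of rescaled Legendre polynomials that are orthonormal under $\mu$ and have total degree between $1$ and $13$. Define
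\[
\psi_\omega=\sum_\iota\{p_\iota(0)-Ep_\iota(X_\xi)\}\,p_\iota .
\]
The sum has $\lesssim n^{13\delta}$ terms. Each $p_\iota$ depends on at most $13$ coordinates and is bounded on the cube by an absolute constant. The coefficients of $X_\xi$ are at most $\alpha$ in modulus, so $|p_\iota(X_\xi)-p_\iota(0)|\lesssim\sqrt\alpha$. Hence $|\psi_\omega|\lesssim n^{13\delta-1/24}\to0$ on the cube. Since $\int\psi_\omega\,d\mu=0$, the measure $(1+\psi_\omega)\mu$ is a probability law for large $n$.

Each subject is of one of two types, with probability $1/2$ each:
\begin{itemize}
\item $X=X_\xi$, and $\zeta_a=\xi_a$ for $a\in I$;
\item $X$ has law $(1+\psi_\omega)\mu$, and all $\zeta_a=0$, so that $Y=0$.
\end{itemize}
Under $F_0$, let $X$ be $0$ with probability $1/2$ and have law $\mu$ otherwise. By orthonormality, $Ep_\iota(X)=p_\iota(0)/2$ under both $\omega$ and $F_0$. So all moments of $X$ of order at most $13$ agree under $\omega$ and $F_0$.

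\emph{Membership in $\cF$.} Both curves are centred, and \eqref{cross} holds. For the first type, \eqref{wave} gives $\|X\|_\cH^2\lesssim L\alpha^2$ and $\|Y\|_\cH^2\lesssim\kappa^2/(L\alpha^2)$. For the second type $Y=0$. So (P) holds for small $\kappa$.

A linear combination of independent fair signs, or of independent centred uniform variables, has kurtosis at most $3$. Replacing it by $0$ with probability $1/2$ doubles the kurtosis. This gives (K) with constant $6$ for $Y$, and for $X$ under $F_0$. The matching of moments gives it for $X$ under $\omega$.

By \eqref{delta} and \eqref{theta},
\[
nm_2^2\bar y^4\le n^{4/3-2p+4\nu\delta+o(1)}\to0 .
\]
By \eqref{wave} and \eqref{delta}, for large $n$ every function $x$ in the cube satisfies
\begin{equation}\label{small}
m_1\|x\|_\infty^2/\sigma_X^2\le n^{-1/12+\delta+o(1)}\le n^{-1/13}.
\end{equation}
The cube contains $X_\xi$, so these two bounds give (V). The law $F_0$ is also in $\cF$.

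\emph{Condition (A).} Let $\mathsf Q$ be the law of $W$ when $X=0$. When $X=x$, the density of $W$ with respect to $\mathsf Q$ is $\ell_x=\exp\{\Lambda(x)-b(x,x)/2\}$, where
\[
\Lambda(x)=\sigma_X^{-2}\sum_jU_jx(S_j),\qquad b(x,x')=\sigma_X^{-2}\sum_jx(S_j)x'(S_j).
\]
We have $\int\ell_x\ell_{x'}\,d\mathsf Q=Ee^{b(x,x')}$, and $|b|\le n^{-1/13}$ on the cube by \eqref{small}.

Let $f_\omega$ and $f_0$ be the $\mathsf Q$-densities of $W$ under $\omega$ and $F_0$. Note that $f_0\ge1/2$. The integral $\int(f_\omega-f_0)^2d\mathsf Q$ is obtained by integrating $Ee^{b(x,x')}$, in each argument, against the difference of the two laws of $X$. Since $b$ is bilinear, the Taylor terms of degree at most $13$ integrate to zero. Thus
\[
E_0(g_\omega-1)^2\le2\int(f_\omega-f_0)^2\,d\mathsf Q\lesssim n^{-14/13},
\]
which is (A). The same identity gives $\int(f_0-1)^2d\mathsf Q\lesssim n^{-1/13}$.

\emph{The bound \eqref{overlap}.} By Bayes' formula, $h_{\omega,a}=k_{\omega,a}/f_0$ with $k_{\omega,a}=\frac12E_\xi[\xi_a\ell_{X_\xi}]$. Hence
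\[
E_0[h_{\omega,a}h_{\omega',a}]=\int k_{\omega,a}\,k_{\omega',a}\,f_0^{-1}\,d\mathsf Q .
\]
Under $\mathsf Q$ and given the times, $\Lambda(x)$ is $N(0,b(x,x))$. Therefore
\[
\int\{\ell_x-1-\Lambda(x)\}^2d\mathsf Q=E\big[e^{b(x,x)}-1-b(x,x)\big].
\]
Since $\|X_\xi\|_\infty\lesssim\alpha$, the function $k_{\omega,a}-\frac12x_a\Lambda(u_a)$ has $L_2(\mathsf Q)$ norm $\lesssim m_1\alpha^2$. Also $\Lambda(u_a)$ has $L_4(\mathsf Q)$ norm $\lesssim\sqrt{m_1}$. So replacing $k_{\omega,a}$ and $k_{\omega',a}$ by their leading terms changes the integral by $O(m_1^2\alpha^3)$. By H\"older's inequality, replacing $f_0^{-1}$ by $1$ then changes it by $O(m_1x_a^2n^{-1/26})$.

Finally, $\int\Lambda(u_a)\Lambda(u_a')\,d\mathsf Q=m_1\ip{u_a}{u_a'}/\sigma_X^2$ and $x_a^2\ge\alpha^2n^{-2\nu\delta}$. We conclude that
\[
E_0[h_{\omega,a}h_{\omega',a}]=\frac{m_1x_a^2}{4\sigma_X^2}\Big\{\ip{u_a}{u_a'}+O\big(n^{-1/26}+m_1n^{2\nu\delta-1/12}\big)\Big\}.
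\]
By \eqref{delta}, the error in the braces is at most $n^{-\delta/2}\le2^{-a/2}$ for large $n$. As $x_ay_a=2\theta$, this is \eqref{overlap}, and (iii) follows. $\blacksquare$

\subsection{Proof of Corollary \ref{exact}}
Suppose that an estimator $\widetilde\vartheta$ has mean squared error at most $R$ over $\mathcal P$. The test that rejects when $\widetilde\vartheta>\sqrt x/2$ shows that $\cR(\mathcal P,x)\le8R/x$. So the squared separation is at most $16$ times the minimax risk. Theorems \ref{upF} and \ref{upG} bound the risk from above. Theorem \ref{low}, with $\gamma=1/4$, bounds the separation from below. $\blacksquare$

\subsection{Proof of Corollary \ref{ball}}
The functions that satisfy \eqref{l1} for all $l$ form a closed convex set containing $C$. Let $\check C$ be its nearest point to $\widetilde C$. Then $\|\widetilde C-\check C\|$ and $\|C-\check C\|$ are both at most $\|\widetilde C-C\|$.

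Condition on $\widetilde C$, and replace $Z_i(f)$ by $Z_i(f)-\ip{\check C}f$. The covariance matrices in Lemma \ref{var} are unchanged. The new mean $C-\check C$ satisfies \eqref{l1} with the constant $2A_0$. The proof of Theorem \ref{upF} uses nothing else. It therefore gives an estimator $\widehat\vartheta$ of $\|C-\check C\|$ with conditional mean squared error at most $Ar_n$, for a constant $A$. By Markov's inequality and the triangle inequality, the radius
\[
\widehat R=\|\widetilde C-\check C\|+\widehat\vartheta+\sqrt{Ar_n/\gamma}
\]
has both stated properties.

For the converse, use Theorem \ref{low} to choose $d$ with $\cR(\cF,dr_n)\ge1/2+\gamma$. Reject independence if the confidence set contains a function of squared norm at least $dr_n$. The error of the second kind is at most $\gamma$. The error of the first kind is at most $\gamma+P_F(\text{diameter}^2\ge dr_n)$. So the supremum of the last probability over the independent pairs in $\cF$ is at least $1/2-\gamma$. $\blacksquare$

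\subsection{Proof of Theorem \ref{unequal}}
Let $r$ be the stated rate. Steps 1 and 2 in the proof of Theorem \ref{low} give the lower bound, when Step 2 is applied to each curve with its own exponent.

For the upper bound assume $\nu_1<\nu_2$, and put $J_i=r^{-1/(2\nu_i)}$. Form the blocks from the two eigenbases. Let $P$ project onto the blocks with $2^{2\nu_1a+2\nu_2b}\le1/r$. By Jensen's inequality and (P), $\sum_{a,b}2^{2\nu_1a+2\nu_2b}\theta_{ab}^2\lesssim1$, and so $\|C-PC\|^2\lesssim r$. Moreover,
\[
\rank P\le2J_1\sum_{b\ge0}2^{b(1-\nu_2/\nu_1)}\lesssim J_1,\qquad d_i\le2J_i,\qquad\frac{J_i}{(nm_i)^2}\le r^2 .
\]
Lemma \ref{var} gives $\Var Q_2(P)\lesssim r\|PC\|^2+r^2$. By \eqref{root}, the estimator \eqref{est} with $\widehat P=P$ has mean squared error $\lesssim r$. The argument for Corollary \ref{exact} completes the proof. $\blacksquare$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
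Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33, 2930--2956.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Ingster, Yu. I. and Suslina, I. A. (1998). Minimax detection of a signal for Besov bodies and balls. \emph{Problems Inform. Transmission} 34, 48--59.

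Ingster, Yu. I. and Suslina, I. A. (2007). On estimation and detection of a function from tensor product spaces. \emph{Zap. Nauchn. Sem. POMI} 351, 180--218.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lepski, O. and Spokoiny, V. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli} 5, 333--358.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Mostafaiy, B., FaridRohani, M. and Chenouri, S. (2017). Optimal estimation in functional linear regression for sparse noise-contaminated data. arXiv:1711.04854.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

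Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. \emph{IEEE International Symposium on Information Theory}.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253.

Yang, W., M\"uller, H.-G. and Stadtm\"uller, U. (2011). Functional singular component analysis. \emph{J. R. Stat. Soc. B} 73, 303--324.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. \emph{Ann. Statist.} 33, 2873--2903.
\par}

\end{document}
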